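# A Sharp Bound on the Gain from Adaptive Two-Stage Sampling of a Binary Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider design-unbiased estimation of a finite population total when clusters and elements are selected adaptively, using cluster-level auxiliary information and the observed values of the study variable. Clusters are independent under the model, and the values within a cluster are independent Bernoulli trials given a random prevalence with arbitrary distribution. We derive a finite-sample lower bound on the anticipated variance of every such strategy. With intracluster correlation $\rho$ and an integer mean subsample size $n$, the bound replaces the classical design effect $1+(n-1)\rho$ by $n\rho/\{1-(1-\rho)^n\}$. A screening design approaches the bound for suitable rare attributes in large clusters. It follows that, when first-stage sampling fractions are negligible, adaptation saves at most 23% of the variance of a difference estimator with fixed subsample sizes and the same expected cost. The constant is best possible. For identically distributed clusters and a vanishing sampling fraction, the bound extends to biased estimators in the local asymptotic minimax sense. Poisson counts obey a similar bound, but for a variable with three values the gain can be arbitrarily large.

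**Keywords:** Adaptive sampling, cluster sampling, design effect, Godambe–Joshi bound, model-assisted estimation.

## 1 Introduction

Auxiliary information in a two-stage survey is often available for every cluster but not for individual elements. A working model for the cluster totals can then remove much of the first-stage variance. Kim, Breidt and Opsomer (2009) do this by local polynomial regression, extending Breidt and Opsomer (2000). They observe that the regression leaves the second-stage variance untouched. Like most of the literature, they take the second-stage design to be of fixed size, invariant, and independent across clusters. This raises the question of how much of the remaining variance is due to those restrictions.

There is reason to expect a substantial loss. Basu (1969) and Zacks (1969) showed that Bayes optimal designs are in general sequential. Many practical designs direct effort toward clusters in which something has been found (Waksberg, 1978; Thompson and Seber, 1996; Salehi and Smith, 2005), and they are recommended especially for rare, clustered attributes. Their efficiency has mostly been assessed one design and one population at a time.

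Available lower bounds do not settle the question. The bound of Godambe and Joshi (1965) concerns nonadaptive designs, as does recent work on attaining it (An, Dagdoug, Haziza and Tillé, 2026) and on minimax and semiparametric efficiency (Aronow and Lopatto, 2026; Chiba and Morikawa, 2026). The sequential information inequality of Wolfowitz (1947), studied for binomial sampling by DeGroot (1959), can be applied within each cluster. It gives the variance of a Neyman allocation with known cluster variances. Adaptive allocation can approach that benchmark when each of a fixed number of strata is sampled many times (Carpentier, Munos and Antos, 2015). With small subsamples, however, the benchmark ignores the cost of finding the variable clusters. Lee and Valiant (2021) account for such a cost in a related problem, estimating the fraction of coins with bias above one half, and obtain the optimal sample size up to constant factors.

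In this paper we find the exact limit for a binary variable under a random effects model with unrestricted mixing distribution. Roughly, the $k$th element taken from a cluster is worth at most $(1-\rho)^{k-1}$ independent observations, where $\rho$ is the intracluster correlation. This holds even for strategies that know the model, choose clusters adaptively, and return to clusters already visited. Apart from the finite population correction, the conventional design is then within a factor

$$\kappa=\max_{x>0}\,(1+x^{-1})(1-e^{-x})=1.2984\ldots \tag{1}$$

of every design-unbiased adaptive strategy, and no smaller constant will do.

Section 1.1 describes adaptive designs and the model, and Section 1.2 introduces two estimators. Section 2 states the results, and Section 3 gives numerical comparisons. Assumptions are collected in Appendix A and proofs in Appendix B.

### 1.1 Adaptive two-stage design and estimation

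The population is divided into clusters $U_i$ of known sizes $N_i$, for $i\in C=\{1,\dots,M\}$. Cluster $i$ has a known auxiliary value $x_i$ and an unknown total $t_i=\sum_{k\in U_i}y_k$. The target is $t_y=\sum_{i\in C}t_i$.

An adaptive design observes one element at a time. At each step it stops or selects a new element from any cluster. The choice may depend on the frame, on a random seed $\omega$, and on the labels and values seen so far. An estimator $T$ is a function of $\omega$ and the data. It is design-unbiased if its mean over $\omega$ equals $t_y$ for every population. A design and an estimator together form a strategy.

Under the model $\xi$ the clusters are independent, with $\mu_i=E_\xi t_i$ and $\nu_i=\mathrm{Var}_\xi(t_i)$. The law of cluster $i$ may depend on $x_i$ in any way. Expectations without a subscript are over both model and design. Let $s_i$ be the set of elements observed in cluster $i$, let $\tau_i=|s_i|$, and let $s=\{i:\tau_i\ge1\}$. The inclusion probability and the *mean take* are

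$$\pi_i=\Pr(\tau_i\ge1),\qquad n_i=E(\tau_i\mid\tau_i\ge1).$$

For a design-unbiased estimator, the anticipated variance is

$$\mathrm{AV}(T)=E(T-t_y)^2=W(T)-\sum_{i\in C}\nu_i,\qquad W(T)=\mathrm{Var}(T). \tag{2}$$

The subtracted term is the finite population correction. It is the same for all strategies, so we state most results for $W$.

For a binary variable, cluster $i$ has a random prevalence $\theta_i$ with distribution $Q_i$, and its values are independent Bernoulli$(\theta_i)$ given $\theta_i$. Write

$$\psi_i=E\theta_i,\qquad \sigma_i^2=\psi_i(1-\psi_i),\qquad \rho_i=\mathrm{Var}(\theta_i)/\sigma_i^2 .$$

### 1.2 Conventional and Screening Estimators

Suppose that clusters are selected nonadaptively, and that invariant, independent second-stage rules supply design-unbiased estimators $\hat t_i$ of the $t_i$. The two-stage difference estimator and its variance are

$$T=\sum_{i\in C}\mu_i+\sum_{i\in s}\frac{\hat t_i-\mu_i}{\pi_i},\qquad W(T)=\sum_{i\in C}\frac{\mathrm{Var}(\hat t_i)}{\pi_i}. \tag{3}$$

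The estimator of Kim *et al.* (2009) has this form, with a nonparametric fit in place of $\mu_i$.

The *conventional strategy* $T_c$ uses (3) with a simple random sample of fixed size $n_i$ in each selected cluster, and with $\hat t_i$ equal to $N_i$ times the subsample mean. For a binary variable,

$$W(T_c)=\sum_{i\in C}\frac{N_i^2\sigma_i^2}{\pi_i n_i}\{1+(n_i-1)\rho_i\}. \tag{4}$$

The factor in braces is the design effect of Kish (1965).

The *screening strategy* first draws a simple random sample of size $n\in[1,N_i]$, randomizing between adjacent integers if necessary. It enumerates the cluster if a positive element is found, and otherwise stops. Let $g(t,n)$ be the probability of finding a positive when the cluster total is $t$. Put $\hat t_i=t_i/g(t_i,n)$ after an enumeration and $\hat t_i=0$ otherwise. This estimator is design-unbiased for $t_i$ and is used in (3). The design is a limiting form of two-stage sequential sampling (Salehi and Smith, 2005).

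## 2 Properties

### 2.1 Invariance and Independence

When the model is known, adaptation between clusters is of no use.

**Theorem 1** *Assume independent clusters (A1–A2). Suppose that the study variable has finitely many values, and that every configuration has positive model probability. For every design-unbiased strategy there is a strategy of the form (3) with no larger anticipated variance. It has a Poisson first stage, invariant and independent second-stage rules, and the same distribution of each $s_i$.*

The second-stage rules in Theorem 1 may be sequential. It remains to determine what can be gained inside a cluster.

### 2.2 Variance Bound

For $0\le\rho\le1$ and real $n\ge0$, with $j=\lfloor n\rfloor$ and $0^0=1$, define

$$\Lambda(\rho,n)=\sum_{k=0}^{j-1}(1-\rho)^k+(n-j)(1-\rho)^j .$$

This function is concave and nondecreasing in $n$. For integer $n$ and $\rho>0$, it equals $\{1-(1-\rho)^n\}/\rho$.

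**Theorem 2** *Under the binary random effects model (A1–A4), every design-unbiased adaptive strategy satisfies*

$$\mathrm{AV}(T)\ \ge\ \sum_{i\in C}\frac{N_i^2\sigma_i^2}{\pi_i\,\Lambda(\rho_i,n_i)}-\sum_{i\in C}\nu_i. \tag{5}$$

The bound depends on $Q_i$ only through its first two moments. The case $\rho_i=0$ is Wolfowitz's inequality. Since $\Lambda(\rho,n)\le n$, the design effect $n/\Lambda(\rho,n)$ is at least one. Thus, for $W$, no sequential rule obtains more from an element than is obtained by taking one element per cluster.

Now let it cost $c_{1i}\ge0$ to enter cluster $i$ and $c_{2i}>0$ to observe each of its elements.

**Corollary 1** *Under the conditions of Theorem 2, suppose that $\pi_i\le1/2$ whenever $n_i$ is not an integer. Then there is a conventional strategy $T_c$, with the same expected cost in every cluster and inclusion probabilities $\pi_i'\le2\pi_i$, such that $W(T_c)\le\kappa W(T)$. If $f=\max_i\pi_i'<1$, then*

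$$\mathrm{AV}(T)\ \ge\ \frac{\kappa^{-1}-f}{1-f}\,\mathrm{AV}(T_c),\qquad \kappa^{-1}=0.770\ldots$$

### 2.3 Sharpness

The next result shows that screening is optimal to first order when the attribute is confined to a small fraction of the clusters. It also shows that neither (5) nor $\kappa$ can be improved.

**Theorem 3** *Assume A1–A4, with a common cluster size $N_0$ and a common mixing distribution.*

*(a) Let the mixing distribution be $(1-\varepsilon)\delta_0+\varepsilon Q$, where $\delta_0$ is the point mass at zero and $0<\varepsilon\le1/2$. Put $R(n)=E_Q[t^2/g(t,n);\,t\ge1]$, where $t$ is a cluster total under $Q$. Every design-unbiased strategy has*

$$W(T)\ge\sum_{i\in C}\{\varepsilon R(n_i)-5N_0^2\varepsilon^2\}/\pi_i .$$

*The screening strategy with the same $\pi_i$ and screening sizes $n_i$ has mean takes at most $n_i+\varepsilon N_0$, and has $W\le\sum_i\varepsilon R(n_i)/\pi_i$.*

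*(b) Let $\rho\in(0,1)$, $n\ge1$, $\pi\in(0,1]$ and $\delta>0$. There are a cluster size, a mixing distribution with correlation $\rho$, and a design-unbiased strategy with $\pi_i=\pi$ and $n_i\le n$, such that*

$$W(T)\le(1+\delta)\frac{MN_0^2\sigma^2}{\pi\Lambda(\rho,n)} .$$

*The constant $\kappa$ in Corollary 1 cannot be lowered, even if only the total expected cost is matched.*

### 2.4 Asymptotic Properties

Regression estimators are usually not exactly design-unbiased. Allowing bias does not remove the bound.

**Theorem 4** *Assume A1–A4, with clusters of fixed size $N_0$ and common law $P$ on $\{0,1\}^{N_0}$. Fix $n\ge1$, and let $m\to\infty$ with $m/M\to0$. Consider any adaptive designs that enter at most $m$ clusters and observe at most $mn$ elements, and any estimators $\hat y_m$ of $\bar y_U=t_y/(MN_0)$. Let $\mathcal P_{m,c}$ be the set of exchangeable laws $P'$ with $|P'(y)-P(y)|\le cP(y)/\sqrt m$ for all $y$. Then*

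$$\lim_{c\to\infty}\ \liminf_{m\to\infty}\ \sup_{P'\in\mathcal P_{m,c}} m\,E_{P'}(\hat y_m-\bar y_U)^2\ \ge\ \frac{\sigma^2}{\Lambda(\rho,n)} .$$

### 2.5 Other Study Variables

In a general random effects model, the values in cluster $i$ are independent draws from a random distribution with mean $\theta_i$ and standard deviation $S_i$. Put $\psi_i=E\theta_i$ and $\beta_i=\mathrm{Var}(\theta_i)$. The conventional strategy has $W(T_c)=\sum_iN_i^2(\beta_i+ES_i^2/n_i)/\pi_i$.

**Theorem 5** *Assume the random effects model A1–A3, and let $T$ be design-unbiased.*

*(a) $W(T)\ge\sum_iN_i^2\{\beta_i+(ES_i)^2/n_i\}/\pi_i$. In particular, if each $S_i$ is nonrandom, the conventional strategy is optimal for given $\pi_i$ and integer $n_i$.*

*(b) If the values are Poisson$(\theta_i)$ given $\theta_i$, then*

$$W(T)\ge\sum_{i\in C}\frac{N_i^2\beta_i}{\pi_i\{1-\exp(-n_i\beta_i/\psi_i)\}},$$

*with the limiting value used when $\beta_i=0$. Hence $W(T_c)\le\kappa W(T)$ at the same $\pi_i$ and integer $n_i$.*

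*(c) For every $N_0\ge2$ there are a model with values in $\{-1,0,1\}$ and a design-unbiased strategy with $n_i\le2$, such that $W(T_c)=N_0W(T)/2$. Here $T_c$ has the same $\pi_i$ and takes two elements per cluster.*

Part (a) is essentially Wolfowitz's inequality and is included for comparison. Part (c) shows that some restriction on the study variable is necessary.

## 3 Numerical Comparisons

Table 1 compares the conventional design effect with the adaptive lower bound $n/\Lambda(\rho,n)$. The last column gives their largest ratio over $\rho$, denoted $\kappa_n$.

| $n$ | $\rho=0.02$ | $\rho=0.1$ | $\rho=0.5$ | $\kappa_n$ |
|---|---|---|---|---|
| 2 | 1.02 (1.01) | 1.10 (1.05) | 1.50 (1.33) | 1.125 |
| 5 | 1.08 (1.04) | 1.40 (1.22) | 3.00 (2.58) | 1.221 |
| 10 | 1.18 (1.09) | 1.90 (1.54) | 5.50 (5.00) | 1.258 |
| 20 | 1.38 (1.20) | 2.90 (2.28) | 10.50 (10.00) | 1.278 |

Table 1: Conventional design effects for a binary variable, with adaptive lower bounds in parentheses. Entries are evaluated from (4) and (5).

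When $n\rho$ is small, a subsample says too little about its cluster to guide further sampling. When $n\rho$ is large, adaptation may remove most of the second-stage variance, but that component is then a small part of the total. For large $n$, the greatest gain occurs near $n\rho=1.79$.

One design simulated by Kim *et al.* (2009) takes two elements from each of 50 clusters, selected with equal probability from 1000. Their within-cluster errors have constant variance, so Theorem 5(a) allows no improvement on $T_c$ at these inclusion probabilities and mean takes. For a binary variable, the reduction in anticipated variance could be at most $1-(8/9-0.05)/0.95$, or about 12%.

These conclusions have three limits. First, elements are exchangeable within clusters, so the model offers no spatial pattern inside a cluster for a design to follow. Second, the design observes only the study variable, and not a second variable that might reveal $\theta_i$. Third, although (5) holds for all sampling fractions, the relative reduction in AV can exceed 23% when the first-stage fraction is not negligible.

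## A Appendix: Assumptions

- **A1** *Design: the seed $\omega$ is independent of the population. Each decision to stop or to select a new element is a measurable function of $\omega$ and of the labels and $y$-values already observed. The frame and the model are fixed and may be used freely.*
- **A2** *Clusters: the vectors $(y_k)_{k\in U_i}$ are independent under $\xi$, with finite second moments and $\nu_i>0$.*
- **A3** *Random effects: given a random distribution attached to cluster $i$, its values are independent draws from that distribution.*
- **A4** *Binary variable: that distribution is Bernoulli$(\theta_i)$, and $0<\psi_i<1$.*

## B Appendix: Proofs

In proving lower bounds on $W(T)$, we assume that it is finite.

### B.1 An information inequality

Once $\omega$ and all other clusters are fixed, the design acts on cluster $i$ as a decision tree. The tree specifies which element to observe next, given the earlier responses in that cluster. This random tree is independent of cluster $i$, and is nonempty with probability $\pi_i$. In particular, the event $\{i\in s\}$ is independent of cluster $i$.

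We may attach latent variables to the clusters, keeping the clusters independent of each other and of $\omega$. Give each element a *record*, which is a function of the variables of its cluster and includes $y_k$. The design still sees only the $y$-values. For a square-integrable, mean-zero function $H_i$ of the variables of cluster $i$, let $\hat H_i$ be its conditional expectation given $\omega$ and the labels and records of all selected elements.

**Lemma 1** *Under A1–A2, $\hat H_i$ equals the conditional expectation of $H_i$ given the records in $s_i$, computed as if $s_i$ were fixed. The $\hat H_i$ are uncorrelated. If $T$ is design-unbiased, then $\mathrm{Cov}(T,\hat H_i)=\mathrm{Cov}(t_i,H_i)$ and*

$$W(T)\ge\sum_{i\in C}\{2\,\mathrm{Cov}(t_i,H_i)-E\hat H_i^2\}. \tag{6}$$

*Proof.* Let $\mathcal F_j$ be generated by $\omega$ and the first $j$ selected labels and records, and let it remain constant after stopping. The event that a given list of labels is selected first is determined by $\omega$ and the records of that list. On this event, conditioning on $\mathcal F_j$ is the same as conditioning on $\omega$ and those records. Independence of the clusters gives the first assertion.

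It follows that the martingale $E(H_i\mid\mathcal F_j)$ moves only when an element of $U_i$ is selected. Martingales for different clusters never move together, so they are orthogonal.

The conditional mean of $T$ given all cluster variables is $t_y$. Hence $E(T\hat H_i)=E(TH_i)=E(t_iH_i)$. Expanding $\mathrm{Var}(T-\sum_i\hat H_i)\ge0$ gives (6). ∎

Taking $H_i=t_i-\mu_i$ shows that a design-unbiased strategy has $\pi_i>0$.

*Proof of Theorem 1.* Use the $y_k$ as records. Let $L_i$ be the space of variables $\hat h$, where $h$ ranges over the mean-zero functions of the values in cluster $i$. These finite-dimensional spaces are orthogonal. Let $Z_i$ be the projection of $T$ on $L_i$, so that $W(T)\ge\sum_iEZ_i^2$.

The variable $Z_i$ depends only on the data from cluster $i$, and it vanishes when $i\notin s$. For every such $h$,

$$E(Z_ih)=E(Z_i\hat h)=E(T\hat h)=E\{(t_i-\mu_i)h\}.$$

Since $EZ_i=0$, the conditional mean of $Z_i$ is $t_i-\mu_i$ for every configuration of cluster $i$.

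Now draw the trees independently from their marginal distributions, and put $\hat t_i=\mu_i+\pi_iZ_i$. Given $i\in s$, this is design-unbiased for $t_i$. The estimator (3) becomes $\sum_i(\mu_i+Z_i)$, and its variance is $\sum_iEZ_i^2$. ∎

### B.2 The bound for a binary variable

**Lemma 2** *For $n\ge1$, the function $1/\Lambda(\rho,n)$ is convex in $\rho\in[0,1]$.*

*Proof.* Write $\Lambda=L(r)=\sum_ka_kr^k$, where $r=1-\rho$ and the coefficients are $1,\dots,1,\,n-\lfloor n\rfloor,\,0,\dots$. We have $(1/L)''=(2L'^2-LL'')/L^3$. The coefficient of $r^{l-2}$ in the numerator is

$$\sum_{k=0}^{l}a_ka_{l-k}\{3k(l-k)-l(l-1)/2\}.$$

The terms in braces sum to zero. Both they and the products $a_ka_{l-k}$ are nondecreasing functions of $\min(k,l-k)$. By Chebyshev's sum inequality, every coefficient is nonnegative. ∎

The main step is to construct a test variable $H$ adapted to the given design. We fix a cluster, drop its index, and write $\bar y$ for the mean of all its values.

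**Lemma 3** *Assume A1–A4, and consider any design with $\pi>0$. There are latent variables, records, and a mean-zero variable $H$, symmetric in the elements, such that*

$$B:=\mathrm{Cov}(\bar y,H)\ge\frac{\sigma^2}{\Lambda(\rho,n)},\qquad E\hat H^2\le\pi B .$$

*Proof.* All expectations involving the sample are conditional on entering the cluster. Otherwise $\hat H=0$, so it suffices to bound the conditional second moment by $B$.

*Step 1: two-point distributions with the same mean take.* Let $n(\theta)=E(\tau\mid\theta)$ and $d(\theta)=n(\theta)-n$. Then $Ed(\theta)=0$. We use the randomization familiar from Skorokhod embedding to draw a triple $\alpha=(\theta_0,\theta_1,p)$.

On the set $\{d(\theta_0)<0<d(\theta_1)\}$, use the measure

$$\frac{d(\theta_1)-d(\theta_0)}{E\max\{d(\theta),0\}}\,Q(d\theta_0)\,Q(d\theta_1),\qquad p=\frac{-d(\theta_0)}{d(\theta_1)-d(\theta_0)} .$$

Omit this part if $d=0$ almost surely. The remaining mass is $Q$ restricted to $\{d=0\}$, with $\theta_0=\theta_1$ and $p=0$.

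Given $\alpha$, let $A$ be Bernoulli$(p)$, and put $q=1-p$. Integrating out the other coordinate shows that $\theta_A$ has law $Q$. By construction,

$$n(\theta_0)\le n\le n(\theta_1),\qquad q\,n(\theta_0)+p\,n(\theta_1)=n. \tag{7}$$

*Step 2: a representation of the values.* Choose $z\in\{0,1\}$ and $\eta\in[0,1]$ so that $\theta_1=(1-\eta)\theta_0+\eta z$, with $\eta=0$ if $\theta_1=\theta_0$. Put $a=z-\theta_0$.

Given $\alpha$, take $B_k\sim$ Bernoulli$(\theta_0)$ and $D_k\sim$ Bernoulli$(\eta)$, independent of each other and of $A$. Set $y_k=z$ if $AD_k=1$, and $y_k=B_k$ otherwise. Given $(\alpha,A)$, the $y_k$ are independent Bernoulli$(\theta_A)$, so the model is unchanged.

With $\psi_\alpha=q\theta_0+p\theta_1$, we have

$$y_k-\psi_\alpha=aD_k(A-p)+\phi_k,\qquad \phi_k=ap(D_k-\eta)+(1-AD_k)(B_k-\theta_0).$$

Direct calculation gives

$$E(\phi_k\mid\alpha,A)=0,\qquad E\{D_k(A-p)\phi_k\mid\alpha\}=0, \tag{8}$$

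$$v_A:=E(\phi_k^2\mid\alpha,A)=a^2p^2\eta(1-\eta)+(1-A\eta)\theta_0(1-\theta_0).$$

In particular, $v_1\le v_0$. Put $u=a^2\eta pq$ and $v=qv_0+pv_1$. Then

$$u+v=\psi_\alpha(1-\psi_\alpha),\qquad u\eta=\mathrm{Var}(\theta_A\mid\alpha). \tag{9}$$

*Step 3: the test variable.* Let the record of element $k$ be $(\alpha,y_k,D_k,AD_k)$, which determines $\phi_k$. With $\gamma=a/\Lambda(\eta,n)$, define

$$H=(\psi_\alpha-\psi)+\gamma(A-p)+\frac1n\sum_k\phi_k,$$

where the sum is over the whole cluster. We have $E\{\bar y(A-p)\mid\alpha\}=pqa\eta$ and $E(y_k\phi_k\mid\alpha)=v$. Also, $\phi_k$ is uncorrelated with $y_l$ for $l\ne k$. Therefore

$$B=\mathrm{Var}(\psi_\alpha)+E\left\{\frac{u}{\Lambda(\eta,n)}+\frac vn\right\}. \tag{10}$$

A record with $D_k=0$ carries no information about $A$ beyond $\alpha$, while a record with $D_k=1$ reveals $A$. Let $J$ indicate that some selected element has $D_k=1$. By Lemma 1,

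$$\hat H=(\psi_\alpha-\psi)+\gamma X+\frac Yn,\qquad X=(A-p)J,\qquad Y=\sum_{k\text{ selected}}\phi_k .$$

*Step 4: the second moment.* Condition on $\alpha$. As elements are selected, $X$ and $Y$ evolve as mean-zero martingales. Before $A$ is revealed, it is Bernoulli$(p)$ and the increment of $X$ is $D_k(A-p)$. Afterwards the increment is zero. By (8), $E(XY\mid\alpha)=0$.

Suppose that $0<p<1$, since otherwise $X=0$. The identity $E(X\mid\alpha)=0$ implies that $\Pr(J=1\mid\alpha,A)$ does not depend on $A$. When $A=0$, the $D_k$ are independent of the $y$-values, and hence of the sample. Concavity of $\Lambda(\eta,\cdot)$ and (7) give

$$\Pr(J=1\mid\alpha)=E\{1-(1-\eta)^\tau\mid\theta=\theta_0\}=\eta\,E\{\Lambda(\eta,\tau)\mid\theta=\theta_0\}\le\eta\Lambda(\eta,n).$$

Thus $\gamma^2E(X^2\mid\alpha)=\gamma^2pq\Pr(J=1\mid\alpha)\le u/\Lambda(\eta,n)$.

Wald's second identity, applied given $A$, yields

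$$E(Y^2\mid\alpha)=q\,n(\theta_0)v_0+p\,n(\theta_1)v_1=nv+pq\{n(\theta_1)-n(\theta_0)\}(v_1-v_0)\le nv .$$

Adding the three orthogonal contributions shows that the second moment of $\hat H$ is at most (10).

*Step 5: convexity.* Since $\Lambda(1,n)=1$ and $\Lambda(0,n)=n$, expression (10) is the integral of $1/\Lambda(\cdot,n)$ against a measure on $[0,1]$. This measure has mass $\mathrm{Var}(\psi_\alpha)$ at one and, averaged over $\alpha$, mass $u$ at $\eta$ and mass $v$ at zero.

By (9), its total mass is $\sigma^2$ and its first moment is $\mathrm{Var}(\theta)=\rho\sigma^2$. Lemma 2 and Jensen's inequality give $B\ge\sigma^2/\Lambda(\rho,n)$. ∎

*Proof of Theorem 2.* Apply Lemma 3 in each cluster. The constructions can be made together, because they do not change the law of the $y$-values. Use $H_i=N_iH/\pi_i$ in (6). Cluster $i$ contributes at least $N_i^2B/\pi_i$, and (2) gives (5). ∎

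*Proof of Corollary 1.* For integer $n$ and $0<\rho<1$, put $x=n\rho/(1-\rho)$. Then

$$\frac{1+(n-1)\rho}{n}\,\Lambda(\rho,n)=(1+x^{-1})\{1-(1+x/n)^{-n}\}\le\kappa. \tag{11}$$

The left side equals one when $\rho$ is zero or one.

Between adjacent integers, $\Lambda(\rho_i,n)/(c_{1i}+c_{2i}n)$ is a ratio of affine functions of $n$. It is therefore at least as large at one of $\lfloor n_i\rfloor$ and $\lceil n_i\rceil$ as at $n_i$. Call that integer $n_i'$, and set

$$\pi_i'=\pi_i\,\frac{c_{1i}+c_{2i}n_i}{c_{1i}+c_{2i}n_i'} .$$

This matches the expected cost. It also gives $\pi_i'\le\min(2\pi_i,1)$ and $\pi_i'\Lambda(\rho_i,n_i')\ge\pi_i\Lambda(\rho_i,n_i)$. Now (4), (5) and (11) imply $W(T_c)\le\kappa W(T)$.

Finally, $\nu_i\le\mathrm{Var}(\hat t_i)$ gives $r:=\sum_i\nu_i/W(T_c)\le f$. By (2), the ratio of anticipated variances is at least $(\kappa^{-1}-r)/(1-r)$, which decreases in $r$. ∎

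### B.3 Proof of Theorem 3

(a) The screening estimator has $\mathrm{Var}(\hat t_i)\le E\hat t_i^2=\varepsilon R(n_i)$. It enumerates a selected cluster with probability at most $\varepsilon$. This proves the upper bounds.

For the lower bound, fix a cluster and use the $y_k$ as records. Put $h(0)=0$ and $h(t)=t/g(t,n)$ for $t\ge1$. Since $g(t,n)\ge t/N_0$, we have $h\le N_0$ and $R(n)\le N_0^2$. Also, $\mathrm{Cov}(t,h)\ge\varepsilon R(n)-N_0^2\varepsilon^2$.

Condition on entering the cluster, and let $\tau^0$ be the take when every response is zero. Then $(1-\varepsilon)E\tau^0\le n$. Extend $g(t,\cdot)$ linearly to $g(t,0)=0$ and as a constant beyond $N_0$. It is concave, because the probability that the first positive occurs at draw $j$ is nonincreasing in $j$. By exchangeability, the probability of finding a positive, given $t$, is

$$Eg(t,\tau^0)\le g(t,n)/(1-\varepsilon).$$

Let $\hat h$ be the conditional mean of $h(t)$ given the data. If no positive is found, then $\hat h\le N_0\varepsilon$. On the complementary event we use conditional Jensen. Together these give

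$$E\hat h^2\le\frac{\varepsilon R(n)}{1-\varepsilon}+N_0^2\varepsilon^2\le\varepsilon R(n)+3N_0^2\varepsilon^2 .$$

Taking $H_i=(h-Eh)/\pi_i$ in (6) proves the claim.

(b) If $n=1$, the conventional strategy attains (5). Otherwise take $Q=\delta_\eta$ in (a), with $\eta=\rho/(1-\varepsilon+\varepsilon\rho)$, which makes the correlation equal to $\rho$. Use the screening size $n'=n-\varepsilon N_0$. Let $N_0\to\infty$ with $\varepsilon N_0\to0$.

Sampling without replacement finds a positive at least as often as sampling with replacement. Hence $g(t,n')\ge\bar y\Lambda(\bar y,n')$, where $\bar y=t/N_0$. By bounded convergence,

$$R(n')/N_0^2\le E_Q\{\bar y/\Lambda(\bar y,n')\}\to\rho/\Lambda(\rho,n).$$

Since $\sigma^2/\varepsilon\to\rho$, the first assertion follows.

For the second, let $n$ be an integer and take costs $c_1=n^2\rho$ and $c_2=1-\rho$. The product $(c_1+c_2l)\{\rho+(1-\rho)/l\}$ is then minimized at $l=n$. By the Cauchy–Schwarz inequality, every conventional strategy of expected cost at most $M\pi(c_1+c_2n)$ has

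$$W\ge MN_0^2\sigma^2\{1+(n-1)\rho\}/(\pi n).$$

The ratio of this quantity to the variance under screening approaches (11). Letting $n\to\infty$, with $x$ fixed at the maximizer in (1), gives $\kappa$. ∎

### B.4 Proof of Theorem 4

The test variable of Lemma 3 depends on the design. We first replace it by one that serves for all designs.

Fix a small $\delta>0$. Let $\mathcal D$ be the set of mixtures of the finitely many single-cluster decision trees, including the empty tree, for which $E_P\tau\le n+\delta$. For a mean-zero function $h$ of the cluster total, put

$$\Phi(D,h)=2\,\mathrm{Cov}_P(\bar y,h)-E_P^D\hat h^2,$$

where $\hat h$ conditions only on the observed $y$-values.

If $D\in\mathcal D$ enters the cluster with probability $\pi>0$, apply Lemma 3 and take $h=E(H\mid y)/\pi$. Symmetry makes $h$ a function of the total. Conditioning on fewer variables can only reduce a second moment, so

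$$\Phi(D,h)\ge\frac{\sigma^2}{\pi\Lambda(\rho,E_P\tau/\pi)}\ge\frac{\sigma^2}{\Lambda(\rho,n+\delta)} .$$

The last step uses concavity and $\Lambda(\rho,0)=0$. If $\pi=0$, then $\sup_h\Phi=\infty$.

The set $\mathcal D$ is compact and convex, and $\Phi$ is continuous, affine in $D$ and concave in $h$. Under these conditions $\min_D\sup_h\Phi=\sup_h\min_D\Phi$ (Sion, 1958). Hence there is a single $h$ with

$$\Phi(D,h)\ge B_\delta:=\sigma^2/\Lambda(\rho,n+\delta)-\delta>0\qquad\text{for all }D\in\mathcal D .$$

With $K=\mathrm{Cov}_P(\bar y,h)>0$, this gives

$$E_P^D\hat h^2\le2K-B_\delta\le K^2/B_\delta. \tag{12}$$

Let the clusters now have law $P_e=(1+eh)P$, whose mean per element is $\psi+eK$. Put $b=|e|\max|h|$, assumed small. The likelihood ratio of the data is $\prod_i(1+e\hat h_i)$, so the score is $\sum_i\hat h_i/(1+e\hat h_i)$. Its terms are the conditional expectations of $h/(1+eh)$ under $P_e$, and are uncorrelated by Lemma 1.

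Under $P_e$, take the distributions of the nonempty trees induced in the $M$ clusters. Their total mass is at most $m$. Divide their sum by $m$ and give the remaining mass to the empty tree. The resulting mixture $D$ has $E_P\tau\le n/(1-b)$, so it belongs to $\mathcal D$ for small $e$. By (12), the Fisher information satisfies

$$I(e)=m\,E_P^D\frac{\hat h^2}{1+e\hat h}\le\frac{mK^2}{(1-b)B_\delta} .$$

The van Trees inequality (Gill and Levit, 1995) applies to this smooth family. It states that, for a smooth prior density $\lambda$ vanishing at the ends of its interval,

$$\int E_e(\hat y_m-\psi-eK)^2\lambda(e)\,de\ \ge\ \frac{K^2}{\int I\lambda+\int\lambda'^2/\lambda} .$$

The squared-cosine density on $|e|\le c'/\sqrt m$ has $\int\lambda'^2/\lambda\le10m/c'^2$. These laws lie in $\mathcal P_{m,c}$ when $c'=c/\max|h|$. Since $E_e(\bar y_U-\psi-eK)^2\le1/M=o(1/m)$, we may replace $\psi+eK$ by $\bar y_U$ in the limit. Let $m\to\infty$, then $c\to\infty$, and then $\delta\to0$. ∎

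### B.5 Proof of Theorem 5

(a) Include $(\theta,S)$ in each record, and put

$$H=\theta-\psi+\frac{ES}{n}\sum_k\frac{y_k-\theta}{S},$$

with the sum taken as zero when $S=0$. Then $\mathrm{Cov}(\bar y,H)=\beta+(ES)^2/n$. Wald's identity bounds $E\hat H^2$ by $\pi$ times the same quantity. Use $N_iH/\pi_i$ in (6).

(b) We follow Lemma 3, keeping Step 1. Let $G(z)=z/(1-e^{-nz})$, with $G(0)=1/n$. The function $G$ is convex, and $G(z)-z$ is decreasing.

If $\Delta=\theta_1-\theta_0\ge0$, write $y_k=B_k+AD_k$, with independent $B_k\sim$ Poisson$(\theta_0)$ and $D_k\sim$ Poisson$(\Delta)$. The record contains $\alpha$, $y_k$, $D_k$ and $AD_k$. In $H$ take

$$\phi_k=B_k-\theta_0+p(D_k-\Delta),\qquad\gamma=G(\Delta).$$

Here $\phi_k$ is independent of $A$, with variance $v=\theta_0+p^2\Delta$. Let $J$ indicate a selected element with $D_k\ge1$. Step 4 gives orthogonality and $\Pr(J=1\mid\alpha)\le1-e^{-n\Delta}$. The contribution to $B$ is $uG(\Delta)+vG(0)$, where $u=pq\Delta$. Moreover, $u+v=\psi_\alpha$ and $u\Delta=\mathrm{Var}(\theta_A\mid\alpha)$.

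If $\theta_1<\theta_0$, let the record be $(\alpha,A,y_k)$, and take $\gamma=\theta_1-\theta_0$ and $\phi_k=y_k-\theta_A$. Then $X=A-p$ and $v_A=\theta_A$, so again $v_1\le v_0$. The contribution to $B$ is $\mathrm{Var}(\theta_A\mid\alpha)+\psi_\alpha G(0)$.

In both cases, the contribution to the second moment of $\hat H$ is at most the contribution to $B$. Collecting terms, $B=\beta_0+\int G\,d\lambda$ for some $\beta_0\in[0,\beta]$ and a measure $\lambda$ with mass $\psi$ and first moment $\beta-\beta_0$. Hence

$$B\ge\beta_0+\psi\,G\{(\beta-\beta_0)/\psi\}\ge\psi\,G(\beta/\psi).$$

Now apply (6). The ratio of $\beta+\psi/n$ to this bound is $(1+x^{-1})(1-e^{-x})$, with $x=n\beta/\psi$.

(c) With probability $1-1/N_0$, let a cluster consist of zeros. Otherwise let its values be independent, equally likely signs.

Draw one element at random, and enumerate the cluster if that element is nonzero. After an enumeration, let $\hat t_i$ be $t_i$ divided by the fraction of nonzero values. Otherwise let $\hat t_i=0$. This estimator is design-unbiased for every population, and the mean take is less than two.

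Under the model, $\hat t_i=t_i$, so $\mathrm{Var}(\hat t_i)=1$. The conventional estimator with two elements has variance $N_0/2$. The result follows from (3). ∎
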